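# A Fredholm alternative and an algorithm for Hammerstein inclusions with nonmonotone kernels

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $K$ be a linear integral operator with bounded measurable kernel on a finite measure space. Consider the equations $u+Kf(\cdot,u)=g$, where $g\in L_\infty$ and $f(x,r)$ is integrable in $x$ and continuous and nondecreasing in $r$, with no restriction on growth. We prove that all these equations have bounded solutions if and only if none of the equations with the transposed kernel has two. The same condition gives existence for inclusions under an integrability condition and a sign condition. For a real-analytic kernel on a compact interval, it holds exactly when all determinants $\det k(x_i,x_j)$ are nonnegative. The main tool is a solvability criterion, sharp up to its boundary case, which also holds for compact linear $K:L_q\to L_p$, where $2\le p<\infty$ and $1/p+1/q=1$. For bounded kernels satisfying the condition and monotone nonlinearities, we give an iteration that approaches the solution set strongly. It converges when the solution is unique or $K$ is monotone.

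Keywords: Hammerstein inclusion, Fredholm alternative, sign reversal, Gronwall inequality, iterative algorithm.

2020 MSC: 47H30, 45G10, 47H04, 47J25.

## 1. Introduction

Let $(\Omega,\mu)$ be a finite measure space, $k$ a real kernel on $\Omega\times\Omega$, and $f$ an interval-valued map on $\Omega\times\mathbb R$. We study the Hammerstein inclusion

$$
g\in u+KFu, \tag{1.1}
$$

where

$$
Kv(x)=\int_\Omega k(x,y)v(y)\,d\mu(y),\qquad Fu=\{v: v(x)\in f(x,u(x))\text{ a.e.}\}.
$$

We write $K^*$ for the operator with kernel $k(y,x)$.

Two sources of such inclusions explain the hypotheses we want to avoid. The first is the Euler–Lagrange inclusion of a nonsmooth energy. There $f$ is a generalized gradient, which may jump, grow rapidly or fail to be monotone. The second is a boundary value problem $Lu+f(x,u)\ni h$, with $K=L^{-1}$. For a nonselfadjoint or higher order $L$, the operator $K$ need not be monotone and its kernel may change sign.

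Since the work of Hammerstein [14], existence without growth restrictions has usually been obtained from some form of positivity of $K$ (see, e.g., Browder and Gupta [5]; for inclusions, see Appell et al. [1]). Denote by $\mathcal M$ the class of functions $f(x,r)$ that are integrable in $x$ for each $r$, and continuous and nondecreasing in $r$. The basic result in the $L_1$ setting is the following.

**Theorem 1.1** (Brézis and Browder [4]). *Let $K:L_1\to L_\infty$ be bounded, hemicontinuous and monotone. Then (1.1) has exactly one solution in $L_\infty$ for every $f\in\mathcal M$ and $g\in L_\infty$.*

The iterative theory also rests on monotonicity. Chidume and Zegeye [6] introduced a coupled iteration in Hilbert space. Sene, Ndiaye and Djitte [20] proposed a regularized coupled iteration for inclusions in spaces such as $L_p$, $1<p<\infty$. They assume that $F$ and $K$ are bounded and maximal monotone and that a solution exists. They also name $L_p$ and $L_1$ as the two cases that matter for integral equations.

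In finite dimensions, monotonicity of $K$ is known to be more than is needed.

**Theorem 1.2** (Sandberg and Willson [19]). *Let $A$ be a real square matrix. The equation $\Phi(v)+Av=b$ has exactly one solution for every $b$ and every diagonal map $\Phi$ whose components are increasing bijections of $\mathbb R$ if and only if all principal minors of $A$ are nonnegative.*

The literal analogue for integral equations is false. All principal minors of a continuous Volterra kernel vanish, yet solutions of Volterra equations can blow up. For kernels of one sign, Baras and Pierre [2] characterized solvability with a convex nonlinearity by an inequality involving nonnegative test functions. Their theory depends on order preservation. The nonlinear Fredholm theorems of Lasota [15] and Nečas [18] concern operators controlled by a homogeneous one, and so restrict growth.

The purpose of this paper is to determine exactly which linear operators $K$ satisfy the conclusion of Theorem 1.1, and to construct an algorithm for them. Say that $K$ *reverses* a function $w\ne0$ if $w\,Kw<0$ a.e. on $\{w\ne0\}$. For a bounded measurable kernel we prove (Theorem 3.6):

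> *Either (1.1) has a bounded solution for every $f\in\mathcal M$ and $g\in L_\infty$, or $K^*$ reverses some $w\in L_1$, and not both. The second case occurs exactly when some equation $u+K^*Fu=g$ with $f\in\mathcal M$ has two bounded solutions.*

Thus the conclusion of Theorem 1.1 holds if and only if neither $K$ nor $K^*$ reverses a function. We also prove the following.

* For bounded kernels, and for compact $K:L_q\to L_p$ with $2\le p<\infty$, we identify the interior of the set of data for which all inclusions under a given convex majorant are solvable (Theorem 3.4). This is a criterion of Baras–Pierre type for kernels of arbitrary sign.
* Continuous kernels on a compact space whose minors $\det k(x_i,x_j)$ are nonnegative obey the Gronwall–Bihari inequality, with the constant of an initial value problem (Theorem 3.8 and Corollary 3.10).
* For analytic kernels on $[0,1]$, nonnegativity of these minors is equivalent to the conclusion of Theorem 1.1. This fails for $C^\infty$ kernels (Theorem 3.11 and Example 3.12).
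* In the first case of the alternative, and for monotone $f$, an iteration with fixed step approaches the solution set. It converges if the solution is unique or $K$ is monotone (Theorem 3.13).

Unlike [4] and [20], we assume that $K$ is linear. Our necessity statements use nonlinearities that depend on $x$.

The method is to couple (1.1) with an adjoint inclusion and to estimate the coupled system. Test functions as obstructions to existence are familiar from [2] and from Mitidieri and Pohozaev [17], and adjoint equations as a source of estimates from Evans [8]. Sign reversal for matrices goes back to Gale and Nikaido [12] and Fiedler and Pták [11].

## 2. Preliminaries

We normalize $\mu(\Omega)=1$. Let $2\le p\le\infty$, let $q$ be the conjugate exponent, and write $\langle z,w\rangle=\int zw\,d\mu$. We always assume one of the following:

* $p<\infty$, and $K:L_q\to L_p$ is a compact linear operator;
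* $p=\infty$, and $K$ has a measurable kernel with $|k|\le M$.

The operator $K^*:L_q\to L_p$, defined by $\langle Kv,w\rangle=\langle K^*w,v\rangle$, satisfies the same assumption.

**Definition 2.1.** A *nonlinearity* assigns a nonempty compact interval $f(x,r)$ to each $(x,r)$. We require that $f(x,\cdot)$ be locally bounded with closed graph for a.e. $x$, and that $f(\cdot,r)$ have a measurable selection for each $r$. A *solution* of (1.1) is a function $u\in L_p$ with $u+Kv=g$ for some $v\in Fu\cap L_q$.

A *majorant* is a function $\psi:\Omega\times\mathbb R\to[0,\infty)$, measurable in $x$ and convex and nondecreasing in $r$, such that

* $\psi(x,r)\le a(x)+b|r|^{p-1}$ for some $a\in L_q$ and $b\ge0$, if $p<\infty$;
* $\psi(\cdot,r)\in L_1$ for every $r$, if $p=\infty$.

We say that $\psi$ *dominates* $f$ if

$$
-\psi(x,-r)\le s\le\psi(x,r)\qquad\text{for all }s\in f(x,r).
$$

We often omit the variable $x$. The map $z\mapsto\psi(|z|)$ takes bounded sets of $L_p$ to bounded sets of $L_q$.

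**Definition 2.2.** Let $p=\infty$. The operator $K$ *uniformly reverses* $w\in L_1\setminus\{0\}$ if, for some $\eta>0$, we have $(\operatorname{sgn}w)Kw\le-\eta$ a.e. on $\{w\ne0\}$. We write $K\in P_0$ if $K$ uniformly reverses no function.

**Lemma 2.3** ([10, 13]). *Let $B$ be a nonempty weakly compact convex subset of a Banach space. If $T:B\to2^B$ has nonempty convex values and a weakly sequentially closed graph, then $T$ has a fixed point.*

This is the Kakutani–Fan–Glicksberg theorem, since the graph is weakly compact by the Eberlein–Šmulian theorem.

We say that $z_n\to z$ *with domination* if $z_n\to z$ a.e. and $\sup_n|z_n|\in L_p$.

**Lemma 2.4.** *If $v_n\rightharpoonup v$ in $L_q$ and $\|h_n\|_p\to0$, then $Kv_n+h_n\to Kv$ with domination along a subsequence. The same holds for $K^*$.*

*Proof.* For $p<\infty$ the convergence is in norm. For $p=\infty$ the sequence is uniformly bounded, and $Kv_n(x)=\langle k(x,\cdot),v_n\rangle\to Kv(x)$. ∎

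Given a majorant, put

$$
H(x,r,\zeta)=\zeta^+\psi(x,r)+\zeta^-\psi(x,-r).
$$

This function is convex in $r$ and positively homogeneous in $\zeta$. Let $\partial H$ be its subdifferential in $r$. If $\psi$ dominates $f$, $s\in f(r)$ and $\xi\in\partial H(r,\zeta)$, then

$$
\zeta s\le H(r,\zeta),\qquad 0\le H(r,\zeta)\le|\zeta|\psi(|r|),\qquad |s|,\,|\xi|\le\psi(|r|+|\zeta|). \tag{2.1}
$$

For the bound on $\xi$, observe that $0\le\tau|\zeta|\le\psi(\pm r+|\zeta|)$ whenever $\tau\in\partial\psi(\pm r)$.

**Lemma 2.5.** *For measurable $u$, the map $f(\cdot,u)$ has a measurable selection. If $u_n\to u$ a.e., $v_n\in Fu_n$ and $v_n\rightharpoonup v$ in $L_1$, then $v\in Fu$. The same holds for $\partial H$, with the pair $(u,\zeta)$ in place of $u$.*

*Proof.* If $u_n\to u$ a.e. and $v_n\in Fu_n$, then $\liminf v_n$ and $\limsup v_n$ belong to $f(\cdot,u)$ a.e. Taking simple functions $u_n$ proves the first assertion. For the second, Mazur's theorem gives $\liminf v_n\le v\le\limsup v_n$ a.e. The map $\partial H$ is also interval-valued and locally bounded, with closed graph in $(r,\zeta)$, so the same proof applies. ∎

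The *capacity* of $w\in L_q$ is

$$
C_\psi(w)=\int_\Omega\sup_{r\in\mathbb R}\big[rw-H(r,-K^*w)\big]\,d\mu\in(-\infty,\infty].
$$

It is positively homogeneous in $w$.

**Lemma 2.6.** *We have*

$$
C_\psi(w)=\sup_{z\in L_p}\Big[\langle z,w\rangle-\int H(z,-K^*w)\Big].
$$

*If $w\ne0$ is not reversed by $K^*$, then $C_\psi(w)=\infty$.*

*Proof.* Put $\zeta=-K^*w$ and enumerate the rationals, starting with $0$. The maximum of the integrand over the first $n$ rationals is attained by a simple function $z$. Monotone convergence proves the formula.

If $w\neq 0$ is not reversed, then $w\ne0$ and $w\zeta\le0$ on a set of positive measure. On that set $H(r,\zeta)\le|\zeta|\psi(0)$ whenever $rw>0$, so the supremum over $r$ is infinite. ∎

For $p=\infty$, let $\mathcal S$ be the class of nonlinearities for which there are nonnegative $a,m_1,m_2,\dots\in L_1$ such that, for $s\in f(x,r)$,

$$
s\operatorname{sgn}r\ge-a(x),\qquad\text{and}\qquad |s|\le m_j(x)\ \text{ if }|r|\le j.
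$$

This class contains $\mathcal M$. More generally, it contains every monotone nonlinearity for which each $f(\cdot,r)$ has an integrable selection.

**Lemma 2.7.** *Every $f\in\mathcal S$ is dominated by a majorant.*

*Proof.* Take $\psi(x,r)=a(x)+\sum_{j\ge1}m_j(x)(r-j+2)^+$. ∎

## 3. Main results

We first describe the algorithm. Let $p=\infty$, and let $f$ be a nonlinearity that is monotone in $r$ and dominated by a majorant satisfying

$$
\psi(\cdot,r)\in L_2\quad\text{for all }r. \tag{3.1}
$$

Each $f(x,\cdot)$ is a maximal monotone graph. Let $J(x,\cdot)=(I+f(x,\cdot))^{-1}$ be its scalar resolvent. Let $\operatorname{mm}(a,b)$ be the point nearest to $0$ in the segment joining $a$ and $b$, and put $\lambda=(1+M)^{-2}$.

Starting from $z_1\in L_2$ and $j_1=1$, define

$$
\theta_n=1/j_n,\qquad u_n=J(\cdot,z_n),\qquad v_n=z_n-u_n,\qquad e_n=u_n+Kv_n+\theta_nv_n-g,
$$

$$
(z_{n+1},j_{n+1})=
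\begin{cases}
\big(z_n-\lambda\operatorname{mm}(e_n,\;K^*e_n+\theta_ne_n),\ j_n\big),&\|e_n\|_2>\theta_n^2,\\[2pt]
(z_n,\ j_n+1),&\|e_n\|_2\le\theta_n^2.
\end{cases}\tag{3.2}
$$

The approximate solutions are $y_n=g-Kv_n$. A step uses $K$, $K^*$, one norm and pointwise scalar operations.

The change of variable is Minty's [16]. Regularization of finite-dimensional $P_0$ problems was studied by Facchinei and Kanzow [9]. Choosing one direction for a whole convex set of Jacobians is an idea found in Clarke [7].

**Remark 3.1.** Condition (3.1) can always be arranged. Choose a positive probability density $m$ and constants $c_j>0$ with $m\ge c_j\psi(\cdot,j)$ for all $j$. Replace $\mu,f,\psi$ by $m\mu,f/m,\psi/m$. The kernel and the solutions are unchanged. So are reversals and capacities, under $w\mapsto w/m$.

We next introduce the auxiliary system, for any $2\le p\le\infty$. Fix $g\in L_p$ and a majorant $\psi$, and put

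$$
S(u)=\max\{-1,\min\{u,1\}\}\quad(p=\infty),\qquad
S(u)=-K^*\frac{|u|^{p-2}u}{1+\|u\|_p^{p-1}}\quad(p<\infty).
$$

For $f$ dominated by $\psi$ and $0<t\le1$, consider the following system for $(v,w)\in L_q\times L_q$:

$$
u=g-Kv,\qquad \zeta=S(u)-K^*w,\qquad v\in tf(u),\qquad w\in t\,\partial H(u,\zeta). \tag{3.3}
$$

**Lemma 3.2.** *There is $c>0$, independent of $f$ and $t$, such that every solution of (3.3) satisfies*

$$
\|S(u)\|_p\le c,\qquad \|u\|_p\le c\big(\langle S(u),v\rangle+c\big), \tag{3.4}
$$

$$
\langle S(u),v\rangle+\langle z-g,w\rangle\le\int H(z,\zeta)\qquad\text{for all }z\in L_p. \tag{3.5}
$$

*Proof.* The map $S$ has bounded range. If $p=\infty$, domination gives $S(u)v\ge|v|-2\psi(1)$ pointwise, and $\|u\|_\infty\le\|g\|_\infty+M\|v\|_1$. If $p<\infty$, then $-Kv=u-g$ gives

$$
\langle S(u),v\rangle=\frac{\langle u-g,|u|^{p-2}u\rangle}{1+\|u\|_p^{p-1}}\ge\|u\|_p-1-\|g\|_p.
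$$

This proves (3.4).

By the subgradient inequality and (2.1),

$$
w(z-u)\le tH(z,\zeta)-tH(u,\zeta)\le H(z,\zeta)-\zeta v.
$$

Integrate, and use $\langle u,w\rangle-\langle\zeta,v\rangle=\langle g,w\rangle-\langle S(u),v\rangle$. This gives (3.5). ∎

**Lemma 3.3.** *Suppose that $\|w_n\|_q=1$, $\|\zeta_n+K^*w_n\|_p\to0$, $\varepsilon_n\to0$, and*

$$
\langle z-g,w_n\rangle\le\int H(z,\zeta_n)+\varepsilon_n\qquad\text{for all }z\in L_p. \tag{3.6}
$$

*Then $C_\psi(w)\le\langle g,w\rangle$ for some $w\ne0$.*

*Proof.* We first show that $\{w_n\}$ has a weakly convergent subsequence. Only $p=\infty$ needs proof. For a measurable set $A$ and $R>0$, take $z=g+R(\operatorname{sgn}w_n)1_A$. Since $\{\zeta_n\}$ is bounded in $L_\infty$, (2.1) gives

$$
R\int_A|w_n|\le c'+c'\int_A\psi(\|g\|_\infty+R),
$$

with $c'$ independent of $n$, $A$ and $R$. Hence $\{w_n\}$ is uniformly integrable, and the Dunford–Pettis theorem applies.

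By Lemma 2.4, we may assume that $w_n\rightharpoonup w$ and that $\zeta_n\to-K^*w$ with domination. Pass to the limit in (3.6) for fixed $z$. Lemma 2.6 then gives $C_\psi(w)\le\langle g,w\rangle$.

Choose $h_n$ with $\|h_n\|_p=\langle h_n,w_n\rangle=1$. Taking $z=g+h_n$ in (3.6), we get

$$
1\le\int|\zeta_n|\,\psi(|g|+|h_n|)+\varepsilon_n.
$$

If $w=0$, the right side tends to $0$, by Hölder's inequality for $p<\infty$ and by dominated convergence for $p=\infty$. Thus $w\ne0$. ∎

### 3.1. Solvability in $L_p$-spaces, $2\le p\le\infty$

**Theorem 3.4.** *Let $K$ be as in Section 2 and let $\psi$ be a majorant. Let $\mathcal R$ be the set of $g\in L_p$ for which (1.1) is solvable for every nonlinearity dominated by $\psi$.*

(i) *Suppose that*

$$
\langle g,w\rangle<C_\psi(w)\qquad\text{for all }w\in L_q\setminus\{0\}. \tag{3.7}
$$

*Then $g\in\mathcal R$. Moreover, each of these inclusions has a solution with $\|u\|_p\le R$, where $R$ depends only on $K$, $\psi$ and $g$.*

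(ii) *If $\langle g,w\rangle>C_\psi(w)$ for some $w$, then (1.1) has no solution for some single-valued $f$ that is continuous and nondecreasing in $r$ and dominated by $\psi$.*

(iii) *The interior of $\mathcal R$ consists exactly of the $g$ satisfying (3.7). In particular, it is convex.*

*Proof.*

**Step 1:** *Under (3.7), the solutions of (3.3) are bounded independently of $f$ and $t$.*

Suppose that a sequence of solutions has $\|w_n\|_q\to\infty$. By (3.4), $\langle S(u_n),v_n\rangle\ge-c$. Dividing (3.5) by $\|w_n\|_q$, we see that $w_n/\|w_n\|_q$ and $\zeta_n/\|w_n\|_q$ satisfy the hypotheses of Lemma 3.3. This contradicts (3.7).

Thus $w$ is bounded, and so is $\zeta$. Taking $z=g$ in (3.5) bounds $\langle S(u),v\rangle$ from above, and (3.4) gives $\|u\|_p\le R$. Fix $N>0$ such that every solution of (3.3) satisfies

$$
\rho:=\big\|\psi(|u|+|\zeta|)\big\|_q\le N. \tag{3.8}
$$

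**Step 2:** *Under (3.7), the system (3.3) has a solution with $t=1$.*

For $p<\infty$, let $B$ be the closed ball of radius $N$ in $L_q$. For $p=\infty$, let

$$
B=\{v\in L_1:\ \|v\|_1\le N,\ |v|\le\psi(\|g\|_\infty+1+2MN)\}.
$$

In both cases $B$ is convex and weakly compact. For $(v,w)\in B\times B$, define $u$ and $\zeta$ by the first two formulas of (3.3), and $\rho$ as in (3.8). Put

$$
t=\frac{N}{\max\{N,\rho\}},\qquad
T(v,w)=\{(v',w'):\ v'\in tf(u),\ w'\in t\,\partial H(u,\zeta)\text{ a.e.}\}.
$$

By (2.1) and Lemma 2.5, $T(v,w)$ is a nonempty convex subset of $B\times B$.

Let $(v_n,w_n)\rightharpoonup(v,w)$, and let $(v_n',w_n')\in T(v_n,w_n)$ converge weakly to $(v',w')$. By Lemma 2.4 and the definition of $S$, along a subsequence $u_n\to u$ and $\zeta_n\to\zeta$ with domination. Hence $\rho_n\to\rho$ and $t_n\to t>0$. Lemma 2.5, applied to $v_n'/t_n$ and $w_n'/t_n$, gives $(v',w')\in T(v,w)$.

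By Lemma 2.3, $T$ has a fixed point. It solves (3.3), so (3.8) holds and $t=1$. This proves (i).

**Step 3:** *Proof of (ii) and (iii).*

Given $w$, put $\zeta=-K^*w$. Let $f(x,r)=\psi(x,r)$ where $\zeta\ge0$, and $f(x,r)=-\psi(x,-r)$ elsewhere. Then $\zeta f(r)=H(r,\zeta)$. Any solution $u$ for this $f$ satisfies

$$
\langle g,w\rangle=\langle u,w\rangle-\int H(u,\zeta)\le C_\psi(w).
$$

This proves (ii).

If $\mathcal R$ contains the ball of radius $\varepsilon$ about $g$, then (ii) gives $\langle g,w\rangle+\varepsilon\|w\|_q\le C_\psi(w)$, and (3.7) follows. Conversely, suppose that $g_n\notin\mathcal R$ and $g_n\to g$. By (i), there are $w_n$ of norm one with

$$
C_\psi(w_n)\le\langle g_n,w_n\rangle\le\langle g,w_n\rangle+\|g_n-g\|_p.
$$

Lemmas 2.6 and 3.3, with $\zeta_n=-K^*w_n$, show that (3.7) fails. ∎

The adjoint inclusion is essential in Step 1, because (1.1) alone admits no such bound. On a one-point space, take $K=-1$, $g=0$ and $\psi(r)=(r^+)^2$. Then (3.7) holds, but $f=\varepsilon\psi$ has the solution $1/\varepsilon$.

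**Corollary 3.5.** *Let $2<p<\infty$, put $\nu=p-1$, and let $K:L_q\to L_p$ be compact and linear. For $w$ reversed by $K^*$, put*

$$
E(w)=(\nu-1)\,\nu^{-\nu/(\nu-1)}\int_{\{w\ne0\}}\frac{|w|^{\nu/(\nu-1)}}{|K^*w|^{1/(\nu-1)}}.
$$

(i) *For (1.1) to be solvable for every nonlinearity with $rs\ge0$ and $|s|\le|r|^\nu$ on its graph, it is sufficient that $\langle g,w\rangle<E(w)$ for all such $w$. The non-strict inequality is necessary.*

(ii) *The inclusion is solvable for all $g\in L_p$ and all nonlinearities with $s\operatorname{sgn}r\ge-a(x)$ and $|s|\le a(x)+b|r|^\nu$, where $0\le a\in L_q$ and $b>0$ are arbitrary, if and only if $E(w)=\infty$ for all such $w$.*

*Proof.* For $\psi=a+b(r^+)^\nu$ and reversed $w$, maximizing in $r$ gives

$$
C_\psi(w)=b^{-1/(\nu-1)}E(w)-\int a|K^*w|.
$$

Apply Theorem 3.4 and Lemma 2.6. ∎

For $k\le0$ and $w\ge0$, $E(w)$ is the functional of Baras and Pierre [2]. In that ordered setting they also treat noncompact kernels and the case of equality, which we do not.

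### 3.2. The alternative in $L_1$

From now on $p=\infty$.

**Theorem 3.6.** *For a bounded measurable kernel, the following are equivalent.*

(i) *The inclusion (1.1) has a solution for every $f\in\mathcal S$ and $g\in L_\infty$.*

(ii) *The equation $u+KFu=g$ has a solution for every $f\in\mathcal M$ and $g\in L_\infty$.*

(iii) *The equation $u+K^*Fu=g$ has at most one solution for every $f\in\mathcal M$ and $g\in L_\infty$.*

(iv) *$K^*$ reverses no function in $L_1$.*

*Proof.* Assume (iv). By Lemma 2.6, $C_\psi(w)=\infty$ for every majorant and every $w\ne0$. Lemma 2.7 and Theorem 3.4 give (i), which implies (ii).

Suppose that $K^*$ reverses $w$. Put $\zeta=-K^*w$. Let $D=w/\zeta>0$ on $\{w\ne0\}$, and $D=0$ elsewhere. Choose $N_j\uparrow\infty$ with $\int_{\{D>N_j\}}|w|\le2^{-j}$, and set

$$
h=\sum_{j\ge1}1_{\{D>N_j\}},\qquad \psi(x,r)=D(x)\,(r-h(x))^+.
$$

On $\{h<j\}$ we have $D\le N_j$. Hence $\psi(\cdot,j)\le jN_j$, and $\psi$ is a majorant. With $\sigma=\operatorname{sgn}w$,

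$$
rw-H(r,\zeta)=|w|\big(\sigma r-(\sigma r-h)^+\big)\le h|w|.
$$

Therefore $C_\psi(w)\le1$. Theorem 3.4(ii), applied to $g=2\sigma/\|w\|_1$, shows that (ii) fails.

For the same $w$, define $f(x,r)=w(x)\min\{1,(r/\zeta(x))^+\}$ on $\{w\ne0\}$, and $f=0$ elsewhere. Then $f\in\mathcal M$, and both $0$ and $\zeta\neq0$ solve $u+K^*Fu=0$. So (iii) fails.

Finally, let $u_1\ne u_2$ solve one equation in (iii), and put $w=f(\cdot,u_1)-f(\cdot,u_2)$. Then $K^*w=u_2-u_1$, so $w\ne0$. Monotonicity of $f$ shows that $K^*$ reverses $w$. ∎

If $K$ is monotone, then $\int wKw=\int wK^*w\ge0$, so neither operator reverses a function. Thus Theorem 3.6, applied to $K$ and to $K^*$, contains Theorem 1.1 for integral operators.

**Example 3.7.** The transposition cannot be omitted. Let $\Omega=\{1,2,\dots\}$ and $\mu\{i\}=2^{-i}$. Let $k(i,j)=-1$ if $i=j+1$, and $k(i,j)=0$ otherwise. Then $K^*$ reverses the constant $1$. But $K$ reverses nothing, since $Kw$ vanishes at the first point of the support of $w$.

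Hence, within $\mathcal M$, uniqueness always holds for $K$ while existence can fail. For $K^*$, existence always holds while uniqueness can fail.

### 3.3. Kernels with nonnegative minors

We now extend the inequality of Bihari [3] from Volterra kernels to the class $P_0$. The level of $|u|$ takes the place of time.

**Theorem 3.8.** *Let $K\in P_0$ and $|k|\le M$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and positive on $(0,\infty)$. Suppose that $u\in L_\infty$, $0\le\ell\in L_1$, $\gamma>0$, and*

$$
uv\ge0,\qquad |v|\le\ell\,\omega(|u|),\qquad \|u+Kv\|_\infty\le\gamma.
$$

*Then*

$$
\int_\gamma^{\|u\|_\infty}\frac{dr}{\omega(r)}\le M\|\ell\|_1.
$$

*In particular, if $\omega(r)=r$, then $\|u\|_\infty\le\gamma e^{M\|\ell\|_1}$.*

*Proof.*

**Step 1:** *For $0\le R<\|u\|_\infty$,*

$$
R\le\gamma+M\int_{\{|u|\le R\}}|v|. \tag{3.9}
$$

Suppose that the left side exceeds the right by $\eta>0$, and put $w=v1_{\{|u|>R\}}$. Then $\|u+Kw\|_\infty\le R-\eta$, so $w\ne0$. Where $w\ne0$, it has the sign of $u$, and

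$$
(\operatorname{sgn}w)Kw\le-|u|+R-\eta<-\eta.
$$

This contradicts $K\in P_0$.

**Step 2:** *Integration of (3.9).*

We may assume $\|u\|_\infty>\gamma$. Take a partition $0=R_0<\dots<R_n=\|u\|_\infty$, and put

$$
b_i=\gamma+M\int_{\{|u|<R_i\}}|v|.
$$

Letting $R\uparrow R_i$ in (3.9) gives $b_i\ge\max\{R_i,\gamma\}$. Hence

$$
\int_{b_i}^{b_{i+1}}\frac{dr}{\omega(r)}\le
\frac{\omega(R_{i+1})}{\omega(\max\{R_i,\gamma\})}\;M\int_{\{R_i\le|u|<R_{i+1}\}}\ell.
$$

The quotients are at most $1+o(1)$, uniformly in $i$, as the mesh tends to zero. Since $b_0=\gamma$ and $b_n\ge\|u\|_\infty$, summation completes the proof. ∎

The uniqueness theorem of Osgood and the continuation theorem of Wintner now extend to these kernels.

**Corollary 3.9.** *Let $K\in P_0$, and let $\omega$ be as in Theorem 3.8.*

(i) *Let $f\in\mathcal M$ and $\int_0^1dr/\omega(r)=\infty$. Suppose that for each $R$ there is $\ell_R\in L_1$ with*

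$$
|f(x,r)-f(x,r')|\le\ell_R(x)\,\omega(|r-r'|)\qquad(|r|,|r'|\le R).
$$

*Then (1.1) has at most one solution.*

(ii) *Let $f\in\mathcal S$ and $\int_1^\infty dr/\omega(r)=\infty$. Suppose that $|s|\le\ell(x)\omega(|r|)$ for $s\in f(x,r)$, with $\ell\in L_1$. Then (1.1) has a solution for every $g\in L_\infty$.*

*Proof.* For (i), apply Theorem 3.8 to the difference of two solutions and let $\gamma\to0$.

For (ii), replace $r$ in $f(x,r)$ by its projection onto $[-N,N]$. The new nonlinearity is dominated by $\ell(x)\omega(N)$, and for this majorant every $w\ne0$ has infinite capacity. Theorem 3.4 gives a solution $u$, with selection $v$.

We have $|v|\le a$ on $\{uv<0\}$. Theorem 3.8 therefore applies to $u$ and $v1_{\{uv\ge0\}}$, with $\gamma=1+\|g\|_\infty+M\|a\|_1$. It bounds $\|u\|_\infty$ independently of $N$. For large $N$, the function $u$ solves (1.1). ∎

Let $\mathcal L$ consist of those $f\in\mathcal M$ that are Lipschitz in $r$ with a constant $\ell(x)$, where $\ell\in L_1$.

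**Corollary 3.10.** *For a bounded measurable kernel, the following are equivalent.*

(a) *$K\in P_0$.*

(b) *$K^*\in P_0$.*

(c) *$I+KF$ is injective on $L_\infty$ for every $f\in\mathcal L$.*

(d) *$I+KF$ maps $L_\infty$ onto itself for every $f\in\mathcal L$.*

*If $\Omega$ is a compact metric space, $\mu$ is a Borel measure of full support and $k$ is continuous, they are also equivalent to*

(e) *$\det\big(k(x_i,x_j)\big)_{i,j=1}^n\ge0$ for all $n$ and all $x_1,\dots,x_n\in\Omega$.*

*Proof.* By Corollary 3.9, (a) implies (c) and (d).

If $K$ uniformly reverses $w$, put $D=-w/Kw$ on $\{w\ne0\}$ and $D=0$ elsewhere. Then $0\le D\in L_1$, and $u=-Kw\ne0$ solves $u+K(Du)=0$. So (c) implies (a).

If $K^*$ uniformly reverses $w$, define $D$ in the same way using $K^*$. Then $\langle u+K(Du),w\rangle=0$ for all $u$. So (d) implies (b). We have shown that (a) implies (b), and the converse follows by transposition.

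If a determinant in (e) is negative, its matrix has a negative eigenvalue with a real eigenvector $(c_i)$. For small disjoint balls $B_i$ about the points $x_i$, continuity shows that $K$ uniformly reverses $\sum_ic_i1_{B_i}/\mu(B_i)$.

Conversely, assume (e), and suppose that $K$ uniformly reverses $w$. Up to a null set, partition $\{w\ne0\}$ into finitely many sets $A_i$ of positive measure and small diameter, on each of which $w$ has one sign. Choose $x_i\in A_i$ at which the reversal inequality holds, and put $c_i=\int_{A_i}w$. For a sufficiently fine partition,

$$
c_i\sum_jk(x_i,x_j)c_j<0\quad\text{for all }i.
$$

Thus $(k(x_i,x_j))+\Delta$ is singular for some positive diagonal matrix $\Delta$. But expansion in principal minors shows that its determinant is at least $\det\Delta>0$. ∎

The kernel $k(x,y)=-M1_{\{y<x\}}$ on $[0,1]$ satisfies (c), by the classical Gronwall lemma. For constant $g$ it gives the initial value problem $u'=Mf(x,u)$, $u(0)=g$. Hence the constant in Theorem 3.8 and both integral conditions in Corollary 3.9 are sharp within $P_0$.

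For analytic kernels, neither integral condition is needed.

**Theorem 3.11.** *Let $\Omega=[0,1]$ with Lebesgue measure, and let $k$ be real-analytic near $[0,1]^2$. The following are equivalent.*

(i) *All determinants $\det(k(x_i,x_j))$ are nonnegative.*

(ii) *The inclusion (1.1) has a solution for every $f\in\mathcal S$ and $g\in L_\infty$.*

(iii) *It has exactly one solution for every $f\in\mathcal M$ and $g\in L_\infty$.*

*Proof.* By Corollary 3.10, each of (ii) and (iii) implies (i), and (i) implies $K,K^*\in P_0$. In view of Theorem 3.6, it remains to show that an analytic kernel which reverses some function also uniformly reverses one.

Let $K$ reverse $w$. Then $\zeta=Kw$ is analytic and not identically zero. If it has no zeros in $[0,1]$, the reversal is already uniform. Otherwise it has finitely many zeros $a_i$, of orders $n_i$.

For $\varphi\in L_\infty$, let $T\varphi$ be the finite vector of derivatives

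$$
\big(K(\varphi w)\big)^{(j)}(a_i),\qquad 0\le j<n_i.
$$

Then $T1=0$. Let $Y$ be the space of bounded measurable functions that vanish near all the $a_i$. The space $T(Y)$ is finite-dimensional. Choose a linear right inverse $Q:T(Y)\to Y$ of $T$. All functions in its range vanish on one fixed neighbourhood of the zeros.

Let $\chi_\varepsilon$ be the indicator of the set of points at distance more than $\varepsilon$ from the zeros. Then $T\chi_\varepsilon\to0$ as $\varepsilon\to0$. Put

$$
\varphi_\varepsilon=\chi_\varepsilon-QT\chi_\varepsilon\in Y.
$$

We have $T\varphi_\varepsilon=0$ and $\varphi_\varepsilon w\to w$ in $L_1$. Also $\varphi_\varepsilon\ge0$ for small $\varepsilon$.

Thus $K(\varphi_\varepsilon w)-\zeta$ tends to zero in every $C^m[0,1]$ and vanishes to order at least $n_i$ at $a_i$. For small $\varepsilon$, Taylor's formula gives

$$
|K(\varphi_\varepsilon w)-\zeta|\le\tfrac12|\zeta|\quad\text{on }[0,1].
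$$

Since $|\zeta|$ is bounded away from zero where $\varphi_\varepsilon\ne0$, the operator $K$ uniformly reverses $\varphi_\varepsilon w\neq0$. ∎

**Example 3.12.** (a) The kernel $k(x,y)=1+xy^2$ on $[0,1]$ satisfies Theorem 3.11. Its minors of orders one and two are $1+x^3$ and $(x_1-x_2)(x_1^2-x_2^2)$, and the others vanish.

It is not monotone, and no bounded positive weights make $a(x)k(x,y)b(y)$ monotone. Indeed, a monotone operator of finite rank on $L_2$ has the same range as its adjoint. But $\operatorname{span}\{a,ax\}=\operatorname{span}\{b,bx^2\}$ would make $x^2$ a fractional linear function of $x$.

(b) Let $k(x,y)=-e^{-1/(x-y)}$ for $y<x$, and $k(x,y)=0$ otherwise. This $C^\infty$ kernel has the same principal minors as the zero kernel, but $K^*$ reverses the constant $1$. So no condition on principal minors decides solvability for smooth kernels.

### 3.4. Convergence of the algorithm

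**Theorem 3.13.** *Let $|k|\le M$, and suppose that $K^*$ reverses no function. Let $g\in L_\infty$, and let $f$ be a monotone nonlinearity dominated by a majorant satisfying (3.1). Then the solution set $\Sigma$ of (1.1) is nonempty. For every $z_1\in L_2$, the sequence $y_n=g-Kv_n$ given by (3.2) is bounded in $L_\infty$, and*

$$
\operatorname{dist}_{L_s}(y_n,\Sigma)\to0\qquad(1\le s<\infty).
$$

*This also holds for $s=\infty$ if $\Omega$ is a compact metric space and $k$ is continuous. If $\Sigma$ is a singleton, or if $K$ is monotone, then $\{y_n\}$ converges to a solution in the same norms.*

*Proof.* Theorem 3.4 and Lemma 2.6 give $\Sigma\ne\emptyset$. By Corollary 3.10, $K,K^*\in P_0$. Call a maximal interval of indices on which $j_n$ is constant a *stage*.

**Step 1:** *Within a stage, $\|e_n\|_2$ decreases geometrically. Hence every stage is finite and $\theta_n\to0$.*

Write $e=e_n$, $\theta=\theta_n$ and $d=\operatorname{mm}(e,K^*e+\theta e)$. The resolvent is nondecreasing and $1$-Lipschitz. So, for some measurable $0\le D\le1$,

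$$
e_{n+1}=e-\lambda\big[Dd+(K+\theta I)\big((1-D)d\big)\big].
$$

The bracket has $L_2$-norm at most $(1+M)\|d\|_2$. By the definition of $\operatorname{mm}$, its inner product with $e$ is

$$
\int d\,\big[De+(1-D)(K^*e+\theta e)\big]\ge\|d\|_2^2.
$$

Therefore

$$
\|e_{n+1}\|_2^2\le\|e\|_2^2-\lambda\|d\|_2^2. \tag{3.10}
$$

Next write $d=\tau e+(1-\tau)(K^*e+\theta e)$ with measurable $0\le\tau\le1$. Put

$$
b=\tau+(1-\tau)\theta\ge\theta,\qquad \ell=(1-\tau)/b,\qquad \zeta=-K^*e.
$$

Then $0\le\ell\le1/\theta$ and $e=d/b+\ell\zeta$. Consequently $\zeta+K^*(\ell\zeta)=-K^*(d/b)$. Theorem 3.8 for $K^*$ gives

$$
\|\zeta\|_\infty\le M\theta^{-1}\exp(M/\theta)\,\|d\|_2,
$$

and hence

$$
\|e\|_2\le\theta^{-1}\big(1+M\theta^{-1}\exp(M/\theta)\big)\|d\|_2.
$$

Together with (3.10), this proves the claim.

**Step 2:** *The sequence $\{v_n\}$ is bounded in $L_2$, and $\|e_n\|_2=O(\theta_n^2)$.*

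We first show that for each $c>0$ there is $C(c)$ such that

$$
\|e_n\|_2\le c\,\theta_n\quad\Longrightarrow\quad\|v_n\|_2\le C(c). \tag{3.11}
$$

Let $\theta=\theta_n$, and let $f_\theta=(f^{-1}+\theta I)^{-1}$ be the scalar Yosida approximation. It is nondecreasing and $1/\theta$-Lipschitz. Its value at $r$ lies between $0$ and the element of $f(r)$ of least modulus, so $\psi$ dominates it.

We have $v_n=f_\theta(u_n+\theta v_n)=f_\theta(y_n+e_n)$. Hence $v'=f_\theta(y_n)$ satisfies $\|v'-v_n\|_2\le c$, and

$$
y_n+Kv'=g',\qquad g':=g+K(v'-v_n),\qquad \|g'\|_\infty\le c':=\|g\|_\infty+Mc.
$$

Thus $y_n-g'$ solves (1.1) with zero right side and nonlinearity $f_\theta(x,r+g'(x))$. By Corollary 3.9(i), it is the only solution.

This nonlinearity is dominated by $\psi(x,r+c')$. Theorem 3.4(i) and Lemma 2.6 give $\|y_n-g'\|_\infty\le R$, with $R$ independent of $n$. Therefore

$$
\|v_n\|_2\le c+\|\psi(\cdot,R+c')\|_2,
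$$

which proves (3.11).

At the end of stage $j$, we have $\|e_n\|_2\le j^{-2}$, and so $\|v_n\|_2\le C(1)$. At the start of the next stage, the residual is at most

$$
\frac1{j^2}+\frac{C(1)}{j(j+1)}\le\frac{4(1+C(1))}{(j+1)^2}.
$$

By Step 1, this bound persists throughout that stage. Applying (3.11) once more completes the step.

**Step 3:** *Convergence.*

Step 2 shows that $\{y_n\}$ is bounded in $L_\infty$ and that $u_n-y_n=e_n-\theta_nv_n\to0$ in $L_2$. Every subsequence has a further subsequence along which $v_n\rightharpoonup v$ in $L_2$ and $u_n-y_n\to0$ a.e.

Along it, $y_n\to u:=g-Kv$ boundedly a.e., and hence in every $L_s$ with $s<\infty$. For a continuous kernel on a compact space, the functions $Kv_n$ are equicontinuous, so the convergence is uniform. By Lemma 2.5, $v\in Fu$. Thus $u\in\Sigma$. This proves the assertions about the distance and about a singleton $\Sigma$.

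Finally, suppose that $K$ is monotone. Let $v$ be a weak cluster point of $\{v_n\}$, and put $u=g-Kv$. Then

$$
e_n=(u_n-u)+K(v_n-v)+\theta_nv_n.
$$

Pairing with $v_n-v$, and using the monotonicity of $f$ and $K$, gives

$$
\langle v_n,v_n-v\rangle\le\theta_n^{-1}\|e_n\|_2\|v_n-v\|_2\to0.
$$

So every weak cluster point is a strong one. Two such points $v,\tilde v$ satisfy $\langle\tilde v,\tilde v-v\rangle\le0$ and $\langle v,v-\tilde v\rangle\le0$, and therefore coincide. Hence $\{v_n\}$ converges in $L_2$, and $\{y_n\}$ converges in $L_\infty$ to a solution. ∎

When $K$ is not monotone and there are several solutions, we do not claim that the whole sequence has a limit.

**Corollary 3.14.** *Let $k$ be real-analytic near $[0,1]^2$, with all determinants $\det(k(x_i,x_j))$ nonnegative. Let $f\in\mathcal M$ and $g\in L_\infty(0,1)$. After the normalization of Remark 3.1, the sequence $\{y_n\}$ converges in $L_\infty$ to the unique solution of $u+KFu=g$, from every starting point $z_1\in L_2$.*

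*Proof.* Combine Lemma 2.7 with Theorems 3.6, 3.11 and 3.13. ∎
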